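# Minimax optimal rates of convergence for multicategory classification with an arbitrary loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction with $m$ classes, an observation uniformly distributed on $[0,1]^d$, and conditional probabilities whose derivatives of order $\lambda$ have a concave modulus of continuity $\omega$. For every loss, with finitely or infinitely many actions, the minimax excess risk is shown to be equivalent, for large $n$, to an explicit weighted modulus of smoothness of the Bayes risk. The constants depend only on $d,\lambda,m$. One plug-in estimate, which uses $\lambda$ and $\omega$ but not the loss, attains the rate for all losses at once.

This universality fails when $m$ grows. Suppose that the smoothness is Hölder of order $\beta$ and $(\log n)^2\le m\le n^{\beta/(2\beta+3d)}$. Compare the risk of a loss-independent plug-in estimate on nearly balanced distributions with the minimax risk of the whole class. For the best estimate and its worst loss, the ratio is $m^{2\beta d/(2\beta+d)^2}$, up to logarithmic factors.

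**Keywords:** rate of convergence, multicategory classification, nonstandard cost, plug-in rule, modulus of smoothness.

**MR Subject Classification:** 62C20, 62H30, 62G20, 41A25

## 1 Introduction

Let $X$ be uniformly distributed on $[0,1]^d$ and let $Y\in\{0,\dots,m-1\}$, $m\ge2$. The vector $\eta(x)$ of conditional probabilities $\eta_i(x)=P\{Y=i\mid X=x\}$ lies in the probability simplex $\Delta$, whose vertices we denote by $e_i$. We are given $n$ independent copies $(X_t,Y_t)$ of $(X,Y)$.

Fix an integer $\lambda\ge0$ and a nonzero concave modulus of continuity $\omega$. Let $\mathcal F^{(\lambda,\omega)}$ consist of the functions with $|D^\alpha f(x)-D^\alpha f(z)|\le\omega(\|x-z\|)$ for all $|\alpha|=\lambda$. Let $\mathcal D$ be the class of distributions for which every $\eta_i$ belongs to $\mathcal F^{(\lambda,\omega)}$. Put $\psi(t)=t^\lambda\omega(t)$. The *Hölder case* is $\psi(t)=t^\beta$ with $\lambda<\beta\le\lambda+1$.

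Chen and You [6], extending Antos [1] and Yang [19], determined the optimal rate on $\mathcal D$ for the error probability and for two classes with fixed unequal costs. In both cases it is $\psi(q_n)$, where $nq_n^d\psi(q_n)^2=1$. Their rules first estimate $\eta$ and then act as if the estimate were exact. This raises two questions. How does the optimal rate depend on the loss? Can $\eta$ be estimated before the loss is known?

**Definition 1.1** A *loss* is a closed set $\mathcal A\subset[0,\infty]^m$ that contains a finite vector. An element $a\in\mathcal A$ is an action, and $a_i$ is its cost when $Y=i$. With $0\cdot\infty=0$, the Bayes risk and the regret are
$$H(p)=\min_{a\in\mathcal A}\langle a,p\rangle,\qquad \operatorname{reg}(a,p)=\langle a,p\rangle-H(p),\qquad p\in\Delta .$$
The excess risk of a rule $g:[0,1]^d\to\mathcal A$ and the minimax risk are
$$\mathcal E(g)=\int\operatorname{reg}(g(x),\eta(x))\,dx,\qquad r_n(\mathcal A)=\inf_{g_n}\sup_{\mathcal D}E\,\mathcal E(g_n).$$
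The infimum is over all rules based on the sample, including randomized ones. A *plug-in rule* for an estimate $\hat\eta$ with values in $\Delta$ measurably selects, at each $x$, an action that is optimal for $\hat\eta(x)$.

This covers cost matrices, rejection options, set-valued prediction and proper scoring rules. The function $H$ is bounded and concave.

**Definition 1.2** Let $h_*$ solve $nh^d\psi(h)=1$, and put $\delta_*=\psi(h_*)$. For $s\ge0$, let $h(s)$ solve $nh^d\psi(h)^2=s\vee\delta_*$, and put $\delta(s)=\psi(h(s))$. Write
$$\Gamma_v(p)=2H(p)-H(p+v)-H(p-v).$$
Call $v=t(e_i-e_j)$ *admissible at $p$* if $i\ne j$ and $0\le t\le\min\{p_i,p_j,\delta(p_i),\delta(p_j)\}$. Define
$$\Omega_n(\mathcal A)=\sup\{\Gamma_v(p):p\in\Delta,\ v\text{ admissible at }p\}.$$

Thus $\delta(1)=\psi(q_n)$. In the Hölder case, $\delta(s)=(s/n)^{\beta/(2\beta+d)}\vee n^{-\beta/(\beta+d)}$. The quantity $\Omega_n$ is a modulus with variable step, in the manner of Ditzian and Totik [9].

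In Section 2 we prove that $r_n(\mathcal A)\asymp\Omega_n(\mathcal A)$ for fixed $m$ and large $n$, uniformly over all losses. One plug-in estimate attains all these rates. There is no logarithmic factor, no restriction on $\lambda$, and no lower bound on the $\eta_i$. Section 3 evaluates the formula in examples.

Section 4 treats the Hölder case with $(\log n)^2\le m\le n^{\beta/(2\beta+3d)}$. Every loss-independent plug-in estimate then loses a factor $m^{2\beta d/(2\beta+d)^2}$ for some loss, up to logarithms. On nearly balanced distributions this factor is sharp.

Earlier rates concern particular losses. Besides the papers above, see [2] for margin conditions, [12, 17] for cost-sensitive classification, and [3, 4] for the logarithmic loss. Linear decision problems without covariates are studied in [18]. The idea of one forecast that serves many losses underlies omniprediction [11] and U-calibration [13]. Those papers seek a bound common to a family of losses, whereas here each loss is compared with its own minimax risk.

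The scale $\delta(s)$ is known from pointwise estimation. Patschkowski and Rohde [15] obtained it for $\beta\le2$. Ray and Schmidt-Hieber [16] treat higher smoothness under an additional flatness condition near zeros. Theorem 2.3 below gives an integrated bound without such a condition.

Our estimates use $\lambda$ and $\omega$, and we make no claim about their computational cost.

## 2 Multicategory classification with an arbitrary loss

In this section $c$ and $C$ denote positive constants that depend only on $d,\lambda,m$. We assume that $n\ge n_0(d,\lambda,\omega)$ and $m^2\delta_*\le1$.

Concavity gives $\psi(h)\le\psi(th)\le t^{\lambda+1}\psi(h)$ for $t\ge1$. If $\delta_*\le s\le s'$, it follows that
$$\frac{\delta(s')^2}{\delta(s)^2}=\frac{s'}{s}\Big(\frac{h(s)}{h(s')}\Big)^d,\qquad \frac{s'}s\le\Big(\frac{h(s')}{h(s)}\Big)^{d+2\lambda+2}.$$
Since $\delta$ is constant on $[0,\delta_*]$, we obtain, with $\kappa=d/(d+2\lambda+2)$,
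$$\delta(s)^2\le\delta(s')^2\le(s'/s)^{1-\kappa}\delta(s)^2,\qquad 0<s\le s'. \tag{2.1}$$
In particular $\delta(s)\le s$ for $s\ge\delta_*$. The function $F(t)=\int_0^t ds/\delta(s)$ satisfies
$$\frac{|s-t|}{\delta(s\vee t)}\le|F(s)-F(t)|\le\frac{|s-t|}{\delta_*},\qquad F(t)\le\frac{2t}{\delta(t)}. \tag{2.2}$$
Put $\Delta_*=\{q\in\Delta:\min_iq_i\ge\delta_*\}$.

We begin with the upper rate. The following inequality plays the role of [6, Theorem 2.2]. The loss enters its right side only through $\Omega_n$.

**Theorem 2.1** If $q\in\Delta_*$ and $a$ is optimal for $q$, then for every $p\in\Delta$,
$$\operatorname{reg}(a,p)\le C\,\Omega_n(\mathcal A)\Big(1+\sum_i\big(F(p_i)-F(q_i)\big)^2\Big).$$

**Proof.** Since $q$ has positive coordinates, $a$ is finite. The function $B=\operatorname{reg}(a,\cdot)$ is convex and nonnegative, it vanishes at $q$, and its second differences are the numbers $\Gamma_v$. Write $\Omega=\Omega_n(\mathcal A)$.

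Let $x\in\Delta_*$, and let $w$ satisfy $\sum w_i=0$ and $\sum|w_i|/\delta(x_i)\le1$. Let $x_j$ be the largest coordinate of $x$. Then $w=\sum_{i\ne j}w_i(e_i-e_j)$ lies in the convex hull of the admissible vectors $\pm\delta(x_i)(e_i-e_j)$. As $\Gamma_w(x)$ is convex in $w$,
$$x\pm w\in\Delta,\qquad \Gamma_w(x)\le\Omega. \tag{2.3}$$

Suppose first that $p\in\Delta_*$. Put $x(t)=q+t(p-q)$ and $g(t)=B(x(t))$. For $0\le t\le1$ put
$$R(t)=1+\sum_i\frac{|p_i-q_i|}{\delta(x_i(t))}.$$
By (2.3), $g$ is defined and convex on an open interval containing $[0,1]$. Its second difference at $t$ with step $1/R(t)$ is at most $\Omega$. Hence the measure $\mu=g''$ satisfies
$$\mu(J_t)\le2\Omega R(t),\qquad J_t=\{s:|s-t|\le1/(2R(t))\}.$$

Let $s,t\in[0,1]$ with $|t-s|\le1/(4R(s))$. Then $|x_i(t)-x_i(s)|\le\delta(x_i(s))/4\le x_i(s)/4$. By (2.1), $1/2\le R(t)/R(s)\le2$, and so $s\in J_t$. It follows that $\int_0^1R(t)I_{\{s\in J_t\}}\,dt\ge1/8$ for every $s\in[0,1]$.

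The left derivative of $g$ at $0$ is nonpositive. Therefore Fubini's theorem gives
$$B(p)=g(1)\le\mu([0,1])\le16\,\Omega\int_0^1R(t)^2\,dt .$$
Now $x_i(t)\ge\min(t,1-t)(p_i\vee q_i)$, so (2.1) yields $\int_0^1\delta(x_i(t))^{-2}dt\le C\delta(p_i\vee q_i)^{-2}$. By (2.2), the theorem holds for $p\in\Delta_*$.

For general $p$, let $p_j$ be the largest coordinate. For each $i$ with $p_i<\delta_*$, in turn, move the current point $x$ to $x+v$, where $v=\delta_*(e_i-e_j)$. Since $m^2\delta_*\le1$, the vector $v$ is admissible at $x+v$. Thus
$$B(x)\le2B(x+v)-B(x+2v)+\Omega\le2B(x+v)+\Omega .$$
After fewer than $m$ moves we reach a point
$$p'\in\Delta_*\quad\text{with}\quad |F(p_i')-F(p_i)|\le m\ \text{ for all } i, \tag{2.4}$$
and $B(p)\le2^m(B(p')+\Omega)$. Applying the first case to $p'$ finishes the proof. ■

It remains to estimate $F(\eta_i)$ with bounded mean square error. Fix $i$ and write $f=\eta_i$. For $j\ge0$ put
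$$h_j=2^{-j},\qquad \delta_j=\psi(h_j),\qquad P_j=nh_j^d\delta_j^2,\qquad N_j=P_j/\delta_j .$$
With $A=2^{d+2\lambda+3}$ we have $2^d\le P_{j-1}/P_j\le A/2$ and $N_{j-1}\ge2^dN_j$.

Let $N_*\ge1$ be a large constant depending on $d$ and $\lambda$. We use the levels $j$ with $P_j\le1/2$ and $N_j\ge N_*$. For large $n$ they form an interval $j_0\le j\le j_1$, where
$$j_0\ge1,\qquad AP_{j_0}\ge1,\qquad P_{j_1}\le C\delta_* .$$
On these levels $\delta(P_j)=\delta_j$.

A *cube of level $j$* is a dyadic subcube $I$ of $[0,1]^d$ with side $h_j$. Taylor's formula gives a polynomial $T_I$ of degree at most $\lambda$ with
$$\sup_I|f-T_I|\le C\delta_j\le CP_j/N_*, \tag{2.5}$$
where $C$ depends only on $d$ and $\lambda$.

The next lemma uses the testing method of Le Cam and Birgé [5, 14]. For related bounds on the local Hellinger entropy of convex models, see [7].

**Lemma 2.2** For each cube $I$ of level $j$ there is a randomized estimate $\hat f_I$, a polynomial of degree at most $\lambda$ with values in $[0,1]$ on $I$, such that
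$$\xi_I=n\int_I\frac{(\hat f_I-f)^2}{\hat f_I+f+P_j}\,dx\qquad\text{satisfies}\qquad E\xi_I^2\le C .$$

**Proof.** Write $P=P_j$. For $g:I\to[0,1]$, let $Q_g$ be the law on $I\cup\{*\}$ with density $P+(1-P)g$ on $I$ and the remaining mass at $*$. For each observation toss a coin with success probability $P$. Record $X_t$ if $X_t\in I$ and either $Y_t=i$ or the coin succeeds. Otherwise record $*$. This produces a sample from $Q_f$.

Let $\rho(g,g')^2=\int(\sqrt{dQ_g}-\sqrt{dQ_{g'}})^2$. Then
$$\rho(g,g')^2\asymp\int_I\frac{(g-g')^2}{g+g'+P}\,dx. \tag{2.6}$$
Indeed, the part of $\rho^2$ on $I$ has this order. The atom has mass at least $1/2$, so it contributes at most $C(\int_I|g-g'|)^2$, which is dominated by the Cauchy–Schwarz inequality.

Let $\mathcal S$ be the set of polynomials of degree at most $\lambda$ with values in $[0,1]$ on $I$. It is a convex body, of dimension $\nu$ say. By (2.5), some element of $\mathcal S$ is uniformly within $C\delta_j$ of $f$. Hence $\rho(f,\mathcal S)^2\le C|I|\delta_j^2/P=C/n$.

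Write $\mathcal S(g,r)$ for a closed $\rho$-ball in $\mathcal S$. Since $\rho^2$ is convex in each argument, the homothety with center $g$ and ratio $\theta^2\le1$ maps $\mathcal S(g,r)$ into $\mathcal S(g,\theta r)$. Thus
$$\operatorname{vol}\mathcal S(g,\theta r)\ge\theta^{2\nu}\operatorname{vol}\mathcal S(g,r).$$
Suppose that points $g_k\in\mathcal S(g,r)$ have mutual distances greater than $\varepsilon$. The balls $\mathcal S(g_k,\varepsilon/2)$ are disjoint and lie in $\mathcal S(g,r+\varepsilon)$, which is contained in each $\mathcal S(g_k,2r+\varepsilon)$. So there are at most $(2+4r/\varepsilon)^{2\nu}$ such points.

Take a maximal such family $\mathcal N\subset\mathcal S$ with $\varepsilon=n^{-1/2}$. Some $g_0\in\mathcal N$ has $\rho(f,g_0)\le C_1\varepsilon$. We use the following result [14, Chapter 16]. For two laws at Hellinger distance $r$ there is a test, based on $n$ observations, with this property: if the true law is within $r/4$ of one of them, the other is selected with probability at most $e^{-nr^2/8}$.

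Test all pairs in $\mathcal N$. Let $D(g)$ be the largest distance from $g$ to a point that defeats it, or zero if there is none. Let $\hat f_I$ minimize $D$. If $\hat f_I\ne g_0$, one of the two defeats the other, so $\rho(\hat f_I,g_0)\le D(g_0)$. For $y\ge4C_1$,
$$P\{D(g_0)>y\varepsilon\}\le\sum_{k\ge0}(2+2^{k+3}y)^{2\nu}e^{-4^ky^2/8}.$$
Hence $E\rho(\hat f_I,f)^4\le C/n^2$, and (2.6) gives the assertion. ■

Adding these bounds over all levels would cost a factor $\log n$. The next proof avoids this by showing that the cubes which matter have bounded total volume.

**Theorem 2.3** There is an estimate $\hat G_i$ with
$$\sup_{\mathcal D}E\int\big(\hat G_i-F(\eta_i)\big)^2dx\le C.$$

**Proof.** Define
$$G_j(t)=F(t\wedge AP_j)\,\min\{1,(2t/P_j-1)_+\}.$$
Then $0\le G_j\le F$, with $G_j=F$ on $[P_j,AP_j]$. These intervals cover $[P_{j_1},1]$, and $F(P_{j_1})\le C$. Hence $|F-\max_jG_j|\le C$ on $[0,1]$.

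The function $G_j$ is constant on $[0,P_j/2]$ and on $[AP_j,\infty)$. By (2.1) and (2.2), its Lipschitz constant is at most $C/\delta_j$. Consequently
$$\big(G_j(s)-G_j(t)\big)^2\le C\,\frac{P_j}{\delta_j^2}\,\frac{(s-t)^2}{s+t+P_j}.$$
For a cube $I$ of level $j$ we have $P_j/\delta_j^2=n|I|$, and therefore
$$W_I:=\int_I\big(G_j(\hat f_I)-G_j(f)\big)^2dx\le C|I|\,\xi_I .$$
Let $\hat G_i(x)$ be the maximum of $G_j(\hat f_I(x))$ over the cubes $I\ni x$ of all levels. It is enough to prove that $\sum_IEW_I\le C$.

Put $S_I=\sup_If$. Call a cube $I$ of level $j$ *inactive* if
$$S_I\le P_j/4\qquad\text{or}\qquad \inf_If\ge\max\{2AP_j,\ S_I/2\}.$$
Otherwise call it *active*.

Suppose that $I$ is inactive and $W_I>0$. In the first case $\hat f_I>P_j/2$ at some point of $I$. In the second case $\hat f_I<AP_j$ at some point. In both cases $|\hat f_I-f|\ge(S_I+P_j)/5$ at that point.

Apply Markov's inequality for derivatives to the polynomial $\hat f_I-T_I$, and use (2.5) with $N_*$ large. This shows that $|\hat f_I-f|\ge(S_I+P_j)/12$ on a set of measure at least $c|I|$. Thus $\xi_I\ge cn|I|P_j=cN_j^2$, and Lemma 2.2 gives $EW_I\le C|I|/N_j^2$. Since the $N_j$ decrease geometrically and are at least $1$, the inactive cubes contribute at most $C$ in total.

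Now let $I$ be active, of level $j$. Then $S_I>P_j/4$. For large $N_*$, (2.5) gives $\sup_I|f-T_I|\le S_I/8$, and Markov's inequality gives $\|\nabla T_I\|\le CS_I/h_j$ on $I$. Let $I^\circ\subset I$ be a dyadic cube of side $2^{-k}h_j$ that contains a maximum point of $f$ on $I$. For a large constant $k=k(d,\lambda)$ we have, on $I^\circ$,
$$f\ge S_I/2>P_j/8\ge2AP_{j+k}.$$
So no dyadic subcube of $I^\circ$ is active.

It follows that the cubes $I^\circ$ have disjoint interiors when $I$ runs over the active cubes whose levels lie in one residue class modulo $k$. The active cubes therefore have total volume at most $k2^{kd}$. Each has $EW_I\le C|I|$, which proves the bound.

Finally, averaging $\hat G_i$ over the auxiliary randomization does not increase its mean square error. ■

Define $\hat\eta(x)$ as a measurable minimizer of $\sum_i(F(q_i)-\hat G_i(x))^2$ over $q\in\Delta_*$. Comparison with the point (2.4) for $p=\eta(x)$ shows that
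$$E\int\sum_i\big(F(\hat\eta_i)-F(\eta_i)\big)^2dx\le C.$$
Theorem 2.1 now gives the upper rate.

**Theorem 2.4** For every loss $\mathcal A$, every plug-in rule $g_n$ for $\hat\eta$ satisfies $\sup_{\mathcal D}E\,\mathcal E(g_n)\le C\,\Omega_n(\mathcal A)$. ■

We turn to the lower rate. Fix a smooth function $\varphi:\mathbb R^d\to[0,1]$, supported inside the unit cube and equal to $1$ on the concentric cube of side $1/2$. Given $h\le1$, divide $[0,1]^d$ into cubes $I$ of side $1/\lceil1/h\rceil$. Let $\varphi_I$ be the copy of $\varphi$ scaled to $I$. We call the concentric cube of half the side the *plateau* of $I$.

There is $c_0=c_0(d,\lambda)>0$ such that $\sum_It_I\varphi_I\in\mathcal F^{(\lambda,\omega)}$ whenever $|t_I|\le c_0\psi(h)$. Indeed, the derivatives of order $\lambda$ vary by at most $Cc_0\omega(h)\min(1,\|x-z\|/h)$, and $\omega$ is concave.

**Lemma 2.5** Suppose that $p\pm v\in\Delta$, $h\le1$, $\|v\|_\infty\le c_0\psi(h)$ and $nh^d\sum_iv_i^2/p_i\le1/8$, where $0/0=0$. Then $\Gamma_v(p)\le2^{d+2}r_n(\mathcal A)$.

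**Proof.** We use Assouad's method. Let $\eta=p+\sum_Is_I\varphi_Iv$, with independent uniform signs $s_I$. We have $(\sqrt{p_i+t}-\sqrt{p_i-t})^2\le2t^2/p_i$ for $|t|\le p_i$. Hence changing one sign changes the law of the sample by at most $1/4$ in squared Hellinger distance, and by at most $1/2$ in total variation.

Every action satisfies $\operatorname{reg}(a,p+v)+\operatorname{reg}(a,p-v)\ge\Gamma_v(p)$. So the average regret of any rule at a plateau point is at least $\Gamma_v(p)/4$. The plateaus have total measure $2^{-d}$. ■

**Theorem 2.6** For every loss, $r_n(\mathcal A)\ge c\,\Omega_n(\mathcal A)$, where $c$ depends only on $d$ and $\lambda$.

**Proof.** Let $v=t(e_i-e_j)$ be admissible at $p$, with $t>0$. Fix an integer $k\ge\max(256,c_0^{-2})$ and put $p^{(l)}=p+lv/k$. Then
$$\Gamma_v(p)=\sum_{|l|<k}(k-|l|)\,\Gamma_{v/k}(p^{(l)}).$$
For $|l|<k$, the number $s=p_i^{(l)}\wedge p_j^{(l)}$ is at least $(p_i\wedge p_j)/k$. By (2.1), $t/k\le s$ and $t/k\le k^{-1/2}\delta(s)$.

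Take $h=h(s)$, so that $nh^d=(s\vee\delta_*)/\delta(s)^2$. The quantity $2nh^d(t/k)^2/s$ is at most $2/k$ if $s\ge\delta_*$, and at most $2k^{-1/2}$ otherwise. Lemma 2.5 applies to each term, and we get $\Gamma_v(p)\le2^{d+2}k^2r_n(\mathcal A)$. ■

The two bounds together give the main result.

**Theorem 2.7** Let $n\ge n_0(d,\lambda,\omega)$ and $m^2\delta_*\le1$. There is an estimate $\hat\eta$ such that, for every loss $\mathcal A$ and every corresponding plug-in rule $g_n$,
$$c\,\Omega_n(\mathcal A)\le r_n(\mathcal A)\le\sup_{\mathcal D}E\,\mathcal E(g_n)\le C\,\Omega_n(\mathcal A).$$
Here $c=c(d,\lambda)>0$ and $C=C(d,\lambda,m)$. In particular, the loss may depend on $n$. ■

## 3 Classification with nonstandard cost

We now evaluate $\Omega_n$ in three cases, with $m$ fixed and $n$ large. All the rates are attained by the same estimate $\hat\eta$.

**Corollary 3.1** For a fixed finite cost matrix in which no action is optimal on all of $\Delta$, we have $r_n\asymp\psi(q_n)$.

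**Proof.** The function $H$ is Lipschitz, so $\Omega_n\le C\delta(1)$. It is also piecewise linear and not affine. Hence it has a corner at some interior point $p$ in some direction $e_i-e_j$. There $\Gamma_{t(e_i-e_j)}(p)$ is a positive multiple of $t$ for small $t$. It remains to note that $\delta(s)\ge\sqrt s\,\delta(1)$ for $s\le1$. ■

This contains the rates of [6]. The next result is uniform in the costs, however unequal they are.

**Corollary 3.2** Let $m=2$. Suppose that a false positive costs $\alpha$ and a false negative costs $1-\alpha$, where $0<\alpha\le1/2$. Then, uniformly in $\alpha$,
$$r_n\asymp\min\{\alpha,\delta(\alpha)\}.$$
In the Hölder case this equals $\min\{\alpha,(\alpha/n)^{\beta/(2\beta+d)}\}$.

**Proof.** With $p=p_1$, the second difference with step $t$ is $(t-|p-\alpha|)_+$. Taking $p=\alpha$ gives the lower bound for $\Omega_n$.

Since $t\le p$, the second difference never exceeds $\alpha$. If $\alpha\ge\delta_*$, then (2.1) gives $t\le\delta(p)\le\delta(\alpha)+|p-\alpha|$. So $\Omega_n=\min\{\alpha,\delta(\alpha)\}$. ■

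**Corollary 3.3** In the Hölder case, fix $0<s\le2$ and suppose that $H(p)=(\sum_ip_i^s-1)/(1-s)$, with the Shannon entropy for $s=1$. Then
$$r_n\asymp n^{-2\beta/(2\beta+d)}+n^{-s\beta/(\beta+d)} .$$

**Proof.** By homogeneity, $\Gamma_{t(e_i-e_j)}(p)\asymp t^2(p_i\wedge p_j)^{s-2}$ for $t\le p_i\wedge p_j$. Thus
$$\Omega_n\asymp\sup_{0<x\le1/2}\min\{x,\delta(x)\}^2x^{s-2}.$$
The function under the supremum increases on $(0,\delta_*]$ and is a power of $x$ on $[\delta_*,1/2]$. The supremum is therefore of order $\delta_*^s+\delta(1)^2$. ■

The cases $s=2$ and $s=1$ recover the known rates for the quadratic and logarithmic losses; for the latter see [3, 4]. The transition occurs at $s=2(\beta+d)/(2\beta+d)$. The binary exponential loss has $H=2\sqrt{p_0p_1}$, whose second differences are comparable with those for $s=1/2$. Its minimax rate is therefore $n^{-\beta/(2\beta+2d)}$.

## 4 Classification with many categories

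In this section we consider the Hölder case, and constants depend only on $d$ and $\beta$. We assume that $n\ge n_0(d,\beta)$ and
$$L^2\le m\le n^{\beta/(2\beta+3d)},\qquad L=\log n. \tag{4.1}$$
Let $u=(1/m,\dots,1/m)$. The *nearly balanced* class $\mathcal B\subset\mathcal D$ is defined by $\|\eta(x)-u\|_\infty\le1/(2m)$ for all $x\in[0,1]^d$. The minimax risk $r_n(\mathcal A)$ still refers to the whole class $\mathcal D$.

Put
$$\gamma=\frac{2\beta d}{(2\beta+d)^2},\qquad h_+=(mn)^{-1/(2\beta+d)},\qquad h_-=(m^2n)^{-1/(2\beta+d)} .$$
The bandwidth $h_+$ is suited to a single conditional probability of size $1/m$. The bandwidth $h_-$ is suited to a sum of about $m/2$ of them. Choose $h$ between the two so that
$$(h_+/h)^d=(h/h_-)^{2\beta}=m^\gamma ,$$
and put $\sigma=(mnh^d)^{-1/2}$. Then
$$\sigma^2=m^\gamma h_+^{2\beta},\qquad h^\beta\le h_+^\beta\le\sigma\le\sqrt m\,h^\beta,\qquad (m\sigma)^2\le\frac m{nh_-^d}\le n^{-\beta/(2\beta+d)}. \tag{4.2}$$
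The last inequality uses (4.1). We round the reciprocals of side lengths to integers, which affects only constants.

For a partition into cubes of side $h'$, let $K(x,\cdot)$ be the reproducing kernel of the polynomials of degree at most $\lambda$ on the cube containing $x$, extended by zero. Then $|K|\le Ch'^{-d}$. Each coordinate of the projection estimate
$$\tilde\eta(x)=\frac1n\sum_{t\le n}K(x,X_t)e_{Y_t} \tag{4.3}$$
has bias at most $Ch'^\beta$.

Again we start with the upper bound. Let $\mathcal U=\{p\in\Delta:\min_ip_i\ge1/(4m)\}$. A *matching* is a set of disjoint pairs of classes. For a pair $k=\{i,j\}$ with $i<j$, write $v_k=e_i-e_j$.

**Lemma 4.1** Let $\mathcal A$ be any loss, $r=r_n(\mathcal A)$, and $q\in\mathcal U$.

(a) If $p\in\mathcal U$ and $a$ is optimal for $q$, then $\operatorname{reg}(a,p)\le Cr\,(1+\|p-q\|_\infty/h_-^\beta)^2$.

(b) Let $\tau=c_1h_+^\beta/\sqrt L$, where $c_1$ is a small constant. For every matching $M$ and independent uniform signs $s_k$,
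$$J:=H(q)-EH\Big(q+\tau\sum_{k\in M}s_kv_k\Big)\le Cr .$$

**Proof.** (a) Take the least positive integer $N$ for which $w=(p-q)/N$ satisfies $\|w\|_\infty\le ch_-^\beta$, with $c$ small. At each point $x$ of the segment from $q$ to $p$,
$$nh_-^d\sum_iw_i^2/x_i\le4c^2nh_-^{2\beta+d}m^2=4c^2.$$
By Lemma 2.5, the sequence $g(l)=\operatorname{reg}(a,q+lw)$ has second differences at most $Cr$ for $0\le l<N$. Since $g(0)=0$ and $g(-1)\ge0$, it follows that $g(N)\le CrN^2$.

(b) On cubes of side $h_+$, take $\eta=q+\tau\sum_I\varphi_I\sum_ks_{I,k}v_k$, with independent uniform signs. Generate the label at $x\in I$ as follows. For each pair $k=\{i,j\}$, with probability $1/(2m)$, raise the flag $k$ and choose $i$ or $j$ with probabilities $(1\pm4m\tau\varphi_I(x)s_{I,k})/2$. These events are mutually exclusive. On the remaining event the law of the label does not depend on the signs. Revealing the flags can only reduce the Bayes risk.

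Fix $I$. The posterior mean of $s_{I,k}$ is
$$\mu_k=\tanh\sum_t\zeta_t\operatorname{artanh}\big(4m\tau\varphi_I(X_t)\big).$$
The sum runs over the observations in $I$ with flag $k$, and $\zeta_t=\pm1$ records the label. Given the signs, the sum has mean and variance at most $Cnh_+^dm\tau^2=Cc_1^2/L$ in absolute value. Its terms are bounded by $Cm\tau$, which is at most a negative power of $n$ by (4.2). Bernstein's inequality and a union bound give $E\max_k|\mu_k|\le1/2$ when $c_1$ is small.

Given the design, the flags and the numbers $|\mu_k|$, the signs of the nonzero $\mu_k$ are independent and uniform. The function
$$(\alpha_k)\mapsto H(q)-EH\Big(q+\tau\sum_k\alpha_ks_kv_k\Big)$$
is convex, is even in each variable, and vanishes at $0$. On $[-1,1]^M$ it is therefore at most $J\max_k|\alpha_k|$. Hence the Bayes regret at a plateau point is at least
$$EH\Big(q+\tau\sum_k\mu_kv_k\Big)-EH\Big(q+\tau\sum_ks_kv_k\Big)\ge J/2 .$$
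Integration over the plateaus proves (b). ■

**Theorem 4.2** Under (4.1) there is a randomized estimate $\hat\eta$ such that, for every loss $\mathcal A$ and every corresponding plug-in rule $g_n$,
$$\sup_{\mathcal B}E\,\mathcal E(g_n)\le Cm^\gamma(\log n)^3\,r_n(\mathcal A).$$

**Proof.** Let $N$ be an independent Poisson variable with mean $n/2$, and imagine that the sample is infinite. With cubes of side $h$, put
$$\tilde f=\frac2n\sum_{t\le N}K(x,X_t)e_{Y_t},\qquad q=u+\Pi\tilde f,$$
where $\Pi$ is the orthogonal projection onto the vectors with sum zero. Set $\hat\eta(x)=q$ if $N\le n$ and $q\in\mathcal U$. Otherwise set $\hat\eta(x)=u$.

Fix $x$, and write $p=\eta(x)$ and $r=r_n(\mathcal A)$. By Lemma 4.1(a) the regret never exceeds $Crn^2$, so events of probability $O(n^{-2})$ contribute at most $Cr$.

The coordinates of $\tilde f$ are independent and have variance at most $C\sigma^2$. By Bernstein's inequality and (4.2), each is within $C\sigma\sqrt L$ of its mean with probability at least $1-n^{-6}$. Condition on these $m$ events. This preserves independence and shifts the means by at most $C\sigma n^{-3}$. We may therefore write
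$$q=p+b+\Pi Z,\qquad \textstyle\sum_ib_i=0,\qquad\|b\|_\infty\le Ch^\beta ,$$
where the $Z_i$ are independent and centered, and $|Z_i|\le C\sigma\sqrt L$. By (4.2), all points used below are within $o(1/m)$ of $p$ in the maximum norm, and so lie in $\mathcal U$.

Let $a$ be optimal for $q$, and let $B$ be the regret function of an action that is optimal for $p$. Then
$$\operatorname{reg}(a,p)\le\Gamma_{q-p}(q)=B(2q-p)-2B(q)\le\tfrac12B(p+4b)+\tfrac12B(p+4\Pi Z).$$
Lemma 4.1(a) gives $B(p+4b)\le Cr(h/h_-)^{2\beta}=Crm^\gamma$.

For the other term, let $M$ be a uniformly random matching with $\lfloor m/2\rfloor$ pairs. Direct calculation gives
$$\Pi Z=\theta\,E_M\sum_{k=\{i,j\}\in M}(Z_i-Z_j)v_k,$$
where $\theta=1$ for odd $m$ and $\theta=1-1/m$ for even $m$. For fixed $M$, the coefficients $4\theta(Z_i-Z_j)$ are independent and centered. They are bounded by $\ell\tau$ for an integer $\ell$ with $\ell^2\le Cm^\gamma L^2$. Jensen's inequality, first in $M$ and then in each coefficient, yields
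$$EB(p+4\Pi Z)\le\max_M\Big\{H(p)-EH\Big(p+\ell\tau\sum_{k\in M}s_kv_k\Big)\Big\}.$$

Realize the variables $\ell s_k$ by independent simple random walks, run simultaneously and stopped at $\pm\ell$. The expected time until all have stopped is at most $C\ell^2\log m$. By Lemma 4.1(b), applied to the pairs still running, each step lowers $H$ by at most $Cr$ in conditional expectation. Thus $EB(p+4\Pi Z)\le Crm^\gamma L^3$, as required. ■

Now consider the lower bound. One loss will penalize variance and another will penalize bias. For lower bounds on this trade-off in estimation, compare [8].

**Theorem 4.3** Under (4.1), for every estimate $\hat\eta$, randomized or not, there are a bounded loss $\mathcal A$ with $r_n(\mathcal A)>0$ and a distribution in $\mathcal B$ such that the plug-in rule satisfies
$$E\,\mathcal E(g_n)\ge c\,m^\gamma(\log n)^{-2}\,r_n(\mathcal A).$$

**Proof.** Fix a matching with $m'=\lfloor m/2\rfloor$ pairs. For each cube $I$ of side $h$, let $b_I=\sum_ks_{I,k}v_k$, with independent uniform signs. There are at most $n^2$ cubes. Put
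$$\eta=u+\varepsilon\sum_I\varphi_Ib_I,\qquad \varepsilon=c_0h^\beta .$$
By (4.2), this distribution belongs to $\mathcal B$.

A continuously differentiable convex function $\Phi$ defines a loss with actions indexed by $q\in\Delta$ and costs
$$\max_\Delta\Phi-\Phi(q)-\langle\nabla\Phi(q),e_i-q\rangle.$$
The regret of $q$ at $p$ is $\Phi(p)-\Phi(q)-\langle\nabla\Phi(q),p-q\rangle$. Let $\mathcal A_1$ and $\mathcal A_2$ correspond to
$$\Phi_1(p)=\|p\|_2^2,\qquad \Phi_2(p)=\|Tp\|_{2L}^2,\qquad Tp=(\langle b_I,p\rangle)_I .$$
By strict convexity of the squared norms, each $q\in\Delta$ has a unique optimal cost vector in either loss. Both minimax risks are positive by Theorem 2.6.

*The minimax risks.* Use (4.3) with side $h_+$ and project onto $\Delta$. This gives
$$r_n(\mathcal A_1)\le C\big(mh_+^{2\beta}+(nh_+^d)^{-1}\big)\le C/(nh_+^d). \tag{4.4}$$

For $\mathcal A_2$, write $\|\cdot\|=\|\cdot\|_{2L}$. In dimension at most $n^2$ this norm is at most $e\|\cdot\|_\infty$. The standard smoothness inequality [10] states that
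$$\|y\|^2-\|z\|^2-\langle\nabla\|z\|^2,y-z\rangle\le(2L-1)\|y-z\|^2 .$$
Use (4.3) with side $h_-$, and choose the action $q\in\Delta$ that minimizes $\|T(q-\tilde\eta(x))\|$. For any distribution in $\mathcal D$, each coordinate of $T\tilde\eta(x)$ has bias at most $Cmh_-^\beta$. By Bernstein's inequality, the largest centered coordinate has mean square at most $CL/(nh_-^d)$. Hence, for every choice of signs,
$$r_n(\mathcal A_2)\le CL^2m^2h_-^{2\beta}. \tag{4.5}$$

*The regret in $\mathcal A_2$.* Since $m\ge L^2$, Hoeffding's inequality shows that, with probability tending to one,
$$|\langle b_I,b_{I'}\rangle|\le m'/3\quad\text{for all }I\ne I'. \tag{4.6}$$
Let $x$ lie in the plateau of $I$, and put $y=T\eta(x)$, $z=T\hat\eta(x)$ and $V=2m'\varepsilon$. Then $y_I=V$. Under (4.6), the other coordinates of $y$ form a vector of norm at most $eV/6\le V/2$.

The vector $\frac12\nabla\|z\|^2$ has dual norm $\|z\|$, and its coordinate $I$ is at most $|z_I|$ in absolute value. So the regret at $x$ is
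$$\|y\|^2+\|z\|^2-\langle\nabla\|z\|^2,y\rangle\ge V^2+\|z\|^2-V\|z\|-2V|z_I|\ge\tfrac34V^2-2V|z_I|. \tag{4.7}$$

*The two alternatives.* Given the sample, the signs $s_{I,k}$ are independent. Denote their posterior means by $\mu_k$. The formula in the proof of Lemma 4.1(b) applies with $m\varepsilon$ in place of $4m\tau$, the sum now running over all observations in $I$ with labels in the pair $k$. Since $nh^dm\varepsilon^2\le C$, it gives $E\mu_k^2\le Cnh^dm\varepsilon^2$.

Also $nh^dV^2\ge c$, because $h\ge h_-$. By Markov's inequality, with probability at least $3/4$,
$$1+\textstyle\sum_k\mu_k^2\le C_2nh^dV^2. \tag{4.8}$$
Conditionally on the sample and on the randomization of $\hat\eta$,
$$E\big[z_I^2\mid\text{data}\big]\le2\Big(1+\sum_k\mu_k^2\Big)\|\hat\eta(x)-u\|_2^2. \tag{4.9}$$
Choose $x$ uniformly from the union of the plateaus, and consider the event
$$\|\hat\eta(x)-u\|_2^2>1/(128C_2nh^d). \tag{4.10}$$

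Suppose that (4.10) has probability at least $1/4$. We have $\|\eta(x)-u\|_2^2\le m\varepsilon^2=o(1/(nh^d))$, because $h/h_+\to0$. So the excess risk for $\mathcal A_1$, averaged over the signs, is at least $c/(nh^d)$. By (4.4), this is at least $cm^\gamma r_n(\mathcal A_1)$.

Otherwise, with probability at least $1/2$, (4.8) holds and (4.10) fails. On this event (4.9) is at most $V^2/64$. Chebyshev's inequality shows that $|z_I|\le V/4$ with probability at least $3/8$. For large $n$, this and (4.6) hold together with probability at least $1/4$. By (4.7), the average excess risk for $\mathcal A_2$ is at least
$$cV^2\ge c'\,m^\gamma m^2h_-^{2\beta}.$$
Some choice of signs attains this bound, and (4.5) completes the proof. ■

Theorems 4.2 and 4.3 identify the exponent $\gamma$ on $\mathcal B$. It is largest when $d=2\beta$, where it equals $1/4$.

Condition (4.1) implies $m^2\delta_*\le1$. Taking $n=\lceil m^{(2\beta+3d)/\beta}\rceil$, we see that in the Hölder case the upper constant in Theorem 2.7 must be at least $cm^\gamma/(\log m)^2$ for large $m$. We have not determined its exact growth on the whole class $\mathcal D$.
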